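# Optimal Ratio Queries with Deleted Constraints in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *off-line ratio query* (OLRQ) problem asks for the maxima of $M$ linear fractional functions, each subject to a common set of $N$ linear constraints from which some are deleted. It is the main step of an iterative algorithm for optimizing a sum of such functions. Chen, Daescu, Dai, Katoh, Wu, and Xu solved it in 2-D in $O((M+N)\log N)$ time, for feasible constraints and disjoint deleted sets of constant size. We solve it in 2-D and 3-D, on-line and for arbitrary deleted sets of total size $K$, in deterministic $O(K+(M+N)\log\min\{M,N\})$ time on the real RAM. This is optimal in the algebraic computation tree model. The solution rests on a data structure of size $O(N)$, built in $O(N\log N)$ time, that answers a query with any $k$ deleted constraints in $O(k+\log N)$ worst-case time. The same query time holds in every fixed dimension after polynomial preprocessing.

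## 1 Introduction

The sum of linear fractional functions (SOLF) problem is to compute

$$\max_{x\in S}\ \sum_{i=1}^m \frac{a_i(x)}{b_i(x)},$$

where the $a_i$ and $b_i$ are affine functions on $R^d$, the domain $S$ is given by $n$ linear constraints, and no $b_i$ vanishes on $S$. Each term is called a *ratio*. Instances with few variables and many ratios come from layered manufacturing, minimum-area covering of polygons, and penetration of weighted regions; see [13].

Falk and Palocsay [17] proposed an iterative method for this problem, the FP algorithm. Every iteration maximizes each of the $m$ ratios over a slightly different domain. Chen *et al.* [13] isolated this step as the OLRQ problem. We study it in the following unrestricted form.

**Problem 1** *Given a set $C$ of $N$ linear constraints (closed half-spaces) in $R^d$ and queries $(r_1,C_1),\ldots,(r_M,C_M)$, where $r_i$ is a ratio and $C_i\subseteq C$ is given as a list of indices, find for each $i$ the supremum of $r_i$ over the points that satisfy $C-C_i$ and at which its denominator is non-zero.*

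An answer may be $+\infty$, or $-\infty$ if there is no such point. We put $K=\sum_i|C_i|$.

The main theorem of [13] solves Problem 1 in $O((M+N)\log N)$ time when $d=2$, $M\le N$, the set $C$ is feasible, the sets $C_i$ are known in advance, disjoint and of constant size, and the denominators do not vanish on their domains.

Related bounds are known for linear programming queries. Without deletions, a 3-D query takes $O(\log N)$ time after preprocessing [18], and $M\le N$ queries take $O(N\log M)$ time in total [7], [8]. Deletions can be handled by dynamic structures, but these charge at least a logarithm for *each* deleted constraint. In 2-D, a convex hull update costs $O(\log N)$ amortized time [6], [20]. In 3-D, following work of Eppstein [16] and of Agarwal and Matoušek [2], Chan [9] obtains $O(\log^4N)$ amortized time per deletion and $O(\log^4N\,(\log\log N)^{O(1)})$ time per query.

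We show that a deleted constraint need cost only constant time. Our results, all deterministic, are as follows.

- For $d\le3$, a structure of size $O(N)$, built in $O(N\log N)$ time, answers any query with $k$ deleted constraints in $O(k+\log N)$ worst-case time. For larger fixed $d$, the same query time holds after polynomial preprocessing (Theorem 2.8).
- For $d\le3$, Problem 1 can be solved on-line in $O(K+(M+N)\log\min\{M,N\})$ time, with none of the other assumptions of [13] (Theorem 2.9).
- For $d=2,3$, this bound is optimal for algebraic computation trees, even off-line (Theorem 3.1).

Under the assumptions of [13], our time bound is $O(N\log M)$. This is smaller than theirs when $M=N^{o(1)}$, and Theorem 3.1 shows that theirs is optimal when $M=N^{\Omega(1)}$.

The outline of our method is built from known ideas. Shallow cuttings give a polytope that contains the domain whichever $k$ constraints are deleted, as in [2], [9]. Clarkson's algorithm [14], used for queries as in [7], [24], then identifies $O(k)$ relevant constraints. The difficulty is to optimize over the polytope and these constraints in time $k+\log N$, with no further factor on either term. We do this by a simultaneous search in two polytopes, together with a grouping of the constraints that remains useful after arbitrary deletions.

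As an application, the key step of an FP iteration takes $O((m+n)\log m)$ time in 2-D and 3-D. After $S$ has been preprocessed once, it can also be done in $O(m\log(m+n)\log\log(m+n))$ time. We make no claim about the number of iterations or about practical speed.

## 2 The Ratio Query Problem.

In this section, we prove the upper bounds. We first normalize the problem, then optimize one ratio over a preprocessed polytope and a few additional constraints, and finally handle deletions. The model is the real RAM, $d$ is fixed, and $\log z$ means $\max\{1,\log_2z\}$. The cases $d<3$ reduce to $d=3$ by adding dummy variables.

### 2.1 Normal Form and Tools.

Let $t(z)=1-\sum_jz_j$, and let $B$ be the simplex $\{z\ge0:t(z)\ge0\}$. We treat each orthant and each sign of the denominator separately, and return the largest result. After reflections and a change of signs, the orthant is $x\ge0$ and the denominator is positive.

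The substitution $x=z/t(z)$ maps $\{z\in B:t(z)>0\}$ onto the orthant. Multiplication by $t(z)$ turns an affine function of $x$ into one of $z$. Thus constraints remain constraints, and the ratio remains a ratio $a(z)/b(z)$. (A constraint that becomes constant is replaced by a half-space containing or missing $B$.) The required supremum is the limit, as $\eta\downarrow0$, of the maximum over the feasible points of
$$G=\{z\in B: t(z)\ge\eta,\ b(z)\ge\eta\}.$$

We run the query with $\eta$ a positive infinitesimal. The algorithms below use $G$ only in optimization problems of constant size, whose solutions have coordinates affine in $\eta$. These points enter only sign tests of bounded degree. Hence each test, and the final limit, takes constant time.

From now on, a *polytope* is a convex polytope in $B$, possibly empty or of lower dimension. A query comes with a *window* $G$, which may be any polytope defined by $O(1)$ constraints on which the denominator of its ratio $r$ is positive. No preprocessing depends on $r$ or $G$.

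Order the points $z\in G$ lexicographically by $(r(z),z_1,\ldots,z_d)$, and denote this order by $\prec$. Add a symbol $\bot$ that precedes all points. Along a segment in $G$, each of the $d+1$ keys is constant or strictly monotone. Therefore *the order is strictly monotone along every segment*, and every set $\{z\in G:z\succ y\}$ is convex.

For a polytope $X$, let $\mathrm{opt}(X)$ be the largest point of $X\cap G$, or $\bot$ if there is none. For a set $F$ of constraints, $X\cap F$ denotes the points of $X$ that satisfy $F$.

**Lemma 2.1** *Let $y=\mathrm{opt}(X\cap F)$. There is a set $\beta\subseteq F$ of at most $d+1$ constraints, called a basis, such that every $z\in X\cap G$ with $z\succ y$ violates a member of $\beta$.*

**Proof.** Apply Helly's theorem to the convex set $\{z\in X\cap G:z\succ y\}$ and the members of $F$, which have no common point. ∎

We use the following known results. As usual, degenerate inputs to them are handled by symbolic perturbation where needed. Our own arguments assume no general position.

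**(F1) Nets** [12], [19]. Given a multiset of $q$ constraints and $\rho\ge2$, one can find in $q\rho^{O(1)}$ time a *$\rho$-net*: a subset of size $O(\rho\log\rho)$ such that any point satisfying it violates at most $q/\rho$ constraints. A random sample of size $\Theta(\rho\log\rho)$ is a $\rho$-net with probability at least $1/2$. Likewise, a multiset of $q$ points has a $\rho$-net such that any closed half-space containing the net omits at most $q/\rho$ points.

**(F2) Simplicial partitions** [23]. Fix $\theta>0$ and let $1\le g\le q^{1-\theta}$. In $O(q\log g)$ time, $q$ points in $R^{d+1}$ can be divided into $O(g)$ groups of size $O(q/g)$, each enclosed in a relatively open simplex. Every hyperplane crosses (meets without containing) $O(g^{1-1/(d+1)})$ of the simplices.

**(F3) Shallow cuttings** [10]. Given $q$ planes in $R^3$, one can compute in $O(q\log q)$ total time, for every power of two $s\le q$, a family of $O(q/s)$ downward-unbounded tetrahedra. Each of them meets $O(s)$ planes, and together they cover all points with at most $s$ planes strictly below.

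**(F4) Reporting** [1], [10]. For $q$ constraints in $R^3$, a structure of size $O(q)$, built deterministically in $O(q\log q)$ time, reports the $j$ constraints violated by a given point in $O(\log q+j)$ time.

**(F5) Point location.** A 3-D polytope with $p$ vertices can be triangulated into $O(p)$ simplices by coning from a vertex. After $O(p\log p)$ preprocessing, one can find in $O(\log p)$ time a simplex containing a given point, or learn that there is none, by central projection and [22]. In any fixed dimension, a point can be located in an arrangement of $q$ hyperplanes in $O(\log q)$ time after polynomial preprocessing [11].

The *depth* of a point is the number of constraints it violates.

**Lemma 2.2** *Given a multiset of $q$ constraints in $R^3$, one can compute in $O(q\log q)$ total time, for every power of two $s\le2q$, a polytope $A_s$ with $O(q/s)$ vertices. It contains all points of $B$ of depth at most $s$, and each of its points has depth $O(s)$.*

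**Proof.** Divide the constraints into six classes by the position and sign of the first non-zero coordinate of the normal. Within a class, after a rotation, violating a constraint means lying strictly above its plane. Clip the tetrahedra of (F3) to $B$ and take their convex hull; for a class with fewer than $s$ members, take $B$. A point of this hull is a convex combination of four points of the tetrahedra, so it violates $O(s)$ constraints of the class. Let $A_s$ be the intersection of the six hulls. The hull and intersection computations take $O((q/s)\log q)$ time for each $s$. ∎

### 2.2 Optimizing over a Preprocessed Convex Domain.

We first give an auxiliary procedure for $\mathrm{opt}(P_1\cap P_2)$, where the two polytopes are preprocessed separately. The idea of playing an inner approximation of one polytope against an outer approximation of the other comes from the intersection test of Barba and Langerman [3]. Nets are used for a related disjointness problem in [5]. To optimize, we form both inner–outer pairs and compare their optima.

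Fix a set of constraints defining a non-empty polytope $P$. A *label* is a pair $(\sigma,\beta)$, where $\sigma$ is a $(d+1)$-tuple of vertices of $P$ and $\beta$ is a $(d+1)$-tuple of these constraints, with repetitions allowed. Every node of the *search tree* of $P$ has a set $T$ of labels. The root has all labels, and a node is a leaf if $T$ is empty.

At any other node, let $\rho=4(d+1)^2$. Take $\rho$-nets of the two multisets formed by the $(d+1)|T|$ vertices and the $(d+1)|T|$ constraints occurring in $T$. Let $I$ be the convex hull of the first net, and let $J$ be the intersection of $B$ with the second. Then
$$I\subseteq P\subseteq J,$$
and both $I$ and $J$ have constant complexity. Fix $O(1)$ constraints defining $I$.

The node has one child for each pair $(\Gamma,W)$, where $\Gamma$ consists of at most $d+1$ constraints of $I$ and $W$ consists of at most $d+1$ vertices of $J$. This child keeps the labels $(\sigma,\beta)\in T$ for which

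$$\text{a point of }\sigma\text{ violates a member of }\Gamma,\quad\text{or}\quad\text{a point of }W\text{ violates a member of }\beta. \tag{1}$$

By the net property, each element of $\Gamma$ or $W$ accounts for at most $(d+1)|T|/\rho$ labels. So the child has at most $|T|/2$ labels. If $P$ has $p$ vertices, the tree therefore has constant degree and depth $O(\log p)$, and it is built in $p^{O(1)}$ time.

To compute $\mathrm{opt}(P_1\cap P_2)$, start at the two roots. Repeat the following steps until one of the current nodes is a leaf. Here $I_j,J_j$ belong to the current node for $P_j$.

1. Compute $x_1=\mathrm{opt}(I_1\cap J_2)$ and $x_2=\mathrm{opt}(I_2\cap J_1)$. If they are equal, record their common value.
2. Suppose $x_1\preceq x_2$; otherwise exchange the indices in this step and the next. Choose a basis $\Gamma$ among the constraints of $I_1$, so that $\mathrm{opt}(J_2\cap\Gamma)=x_1$. Choose at most $d+1$ vertices $W$ of $J_1$ whose convex hull contains $x_2$, with $W$ empty if $x_2=\bot$.
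3. In the tree of $P_1$, move to the child $(\Gamma,W)$.

Return the largest recorded value, or $\bot$ if there is none. If either polytope is empty, return $\bot$ at once.

**Lemma 2.3** *If $P_1$ and $P_2$ have $p_1$ and $p_2$ vertices, this procedure computes $\mathrm{opt}(P_1\cap P_2)$ in $O(\log p_1+\log p_2)$ time.*

**Proof.** Each round takes constant time and descends one tree. Let $y=\mathrm{opt}(P_1\cap P_2)$. A recorded point lies in $I_1\cap I_2\subseteq P_1\cap P_2$, so it suffices to show that $y$ is recorded when $y\ne\bot$. Suppose it is not.

For $j=1,2$, Carathéodory's theorem and Lemma 2.1 give a label $(\sigma_j,\beta_j)$ of $P_j$ with two properties: $y$ is in the convex hull of $\sigma_j$, and every $z\in P_{3-j}\cap G$ with $z\succ y$ violates a member of $\beta_j$. We show that neither label is ever discarded.

Consider a round with $x_1\preceq x_2$. Since $x_1=x_2=y$ does not hold, we have $y\succ x_1$ or $y\prec x_2$.

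- If $y\succ x_1$, then $y\in J_2$ implies that $y$ violates a member of $\Gamma$. Hence so does a point of $\sigma_1$.
- If $y\prec x_2$, then $x_2\in I_2\subseteq P_2$ implies that $x_2$ violates a member of $\beta_1$. Hence so does a point of $W$.

In both cases (1) holds for $(\sigma_1,\beta_1)$. The other kind of round is symmetric. Thus no leaf is ever reached, which is impossible. ∎

Search trees are too large to be stored for large polytopes. In 3-D we can split a polytope first. The observation used is the one underlying the hierarchies of [15], [16]: the true optimum is visible from the optimum of an outer approximation.

**Lemma 2.4** *Let $P\subset R^3$ be a polytope with $p$ vertices, and let $1\le s\le p$. In $O(p\log p)$ time one can compute a polytope $A\supseteq P$ with $O(p/s)$ vertices, its triangulation (F5), and for each simplex $\Delta$ a polytope $P_\Delta\subseteq P$ with $O(s)$ vertices, with the following property. Let $Q$ be any polytope and $x=\mathrm{opt}(A\cap Q)$. If $x=\bot$ or $x\in P$, then $\mathrm{opt}(P\cap Q)=x$. Otherwise $\mathrm{opt}(P\cap Q)=\mathrm{opt}(P_\Delta\cap Q)$ for every $\Delta$ containing $x$.*

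**Proof.** Define $P$ by one constraint per facet and at most six more for its affine hull. For each of these constraints $h$, triangulate the face $P\cap\partial h$. This gives $O(p)$ pairs $(h,\tau)$, where $\tau$ is a simplex of that face.

Apply Lemma 2.2 to the multiset containing $h$ once for each such pair, with $s$ rounded down to a power of two, and let $A$ be the result. Let $P_\Delta$ be the convex hull of all $\tau$ whose constraint $h$ is violated by a vertex of $\Delta$. There are $O(s)$ such pairs for each $\Delta$, and (F4) finds them within the time bound.

The first assertion follows from $P\subseteq A$. For the second, let $y=\mathrm{opt}(P\cap Q)$; the case $y=\bot$ is trivial. We have $y\prec x$. All points of the segment $yx$ other than $y$ lie in $Q\cap G$ and exceed $y$, so they lie outside $P$. Hence some defining constraint $h$ is tight at $y$ and violated by $x$. Then a vertex of $\Delta$ violates $h$, and $y\in\tau$ for some pair $(h,\tau)$. So $y\in P_\Delta\subseteq P$. ∎

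**Lemma 2.5** *A polytope $P\subset R^3$ with $p$ vertices can be preprocessed in $O(p\log p)$ time and space so that the following holds for every polytope $Q$. Computing $\mathrm{opt}(P\cap Q)$ reduces, with $O(\log p)$ overhead, to $O(\log\log p)$ successive problems $\mathrm{opt}(P'\cap Q)$. The polytopes $P'$ have stored search trees, and the logarithms of their numbers of vertices sum to $O(\log p)$.*

**Proof.** Choose $\alpha\in(0,1/2]$ so that the search tree of a polytope with $O(p^\alpha)$ vertices is built in $O(p)$ time.

We first give a larger structure. If $p$ is below a suitable constant, store the search tree of $P$. Otherwise apply Lemma 2.4 with $s=p^{1-\alpha}$. Store the search tree of $A$ and point location structures for $A$ and $P$, and recurse on every non-empty $P_\Delta$.

Each $P_\Delta$ has at most $p^{1-\alpha/2}$ vertices, and together they have at most $cp$ vertices for a constant $c$. The recursion thus has depth $O(\log\log p)$, and its level $j$ has at most $c^jp$ vertices. So the preprocessing takes $O(p\log^\gamma p)$ time for a constant $\gamma$. By Lemma 2.4, a query follows a single path, along which the logarithms of the sizes decrease geometrically. This gives the stated query bounds.

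To reduce the preprocessing, apply Lemma 2.4 once with $s=\min\{p,\log^\gamma p\}$, and use the larger structure for $A$ and for each $P_\Delta$. The cost is $O(p\log p)+O(p)+O(p(\log\log p)^\gamma)=O(p\log p)$. A query performs $O(1)$ point locations and uses at most two of these structures. ∎

Call a polytope *prepared* if it has a search tree, or if $d=3$ and it has the structure of Lemma 2.5. The next lemma allows additional constraints that have not been preprocessed. Its proof uses Clarkson's iteration [14] with deterministic nets, as in [12].

**Lemma 2.6** *Let $P$ be a prepared polytope with $p$ vertices, let $F$ be a set of $q$ constraints, and fix $0<\epsilon<1$. Then $\mathrm{opt}(P\cap F)$ can be computed*

(a) *deterministically in $O(q^{1+\epsilon}+\log p)$ time,*

(b) *deterministically in $O(q+q^\epsilon\log p)$ time, and*

(c) *in $O(q+\log p)$ expected time.*

**Proof.** The *direct method* builds the search tree of $B\cap F$ and applies Lemmas 2.3 and 2.5. It takes $q^{O(1)}+O(\log p+\log q\log\log p)$ time. Since $\log q\log\log p\le\log^2q+(\log\log p)^2$, this is $O(q^\kappa+\log p)$ for a constant $\kappa$.

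A *reduction step* starts with a $\rho$-net $F'$ of $F$ and computes $x=\mathrm{opt}(P\cap F')$. If $x=\bot$ or $x$ satisfies $F$, it returns $x$. Otherwise it adds to $F'$ the at most $q/\rho$ constraints violated by $x$, and repeats. In the latter case $x\succ\mathrm{opt}(P\cap F)$, so a new member of a fixed basis enters $F'$. The step therefore makes at most $d+2$ calls on $O(\rho\log\rho+q/\rho)$ constraints, with overhead $q\rho^{O(1)}$.

For (a), take $\rho=q^\theta$, with $0<\theta\le1/3$ so small that the overhead is $O(q^{1+\epsilon})$. The subproblems have size $O(q^{1-\theta})$. A constant number of levels of recursion leaves $O(1)$ subproblems of size $O(q^{1/\kappa})$, which we solve directly.

For (b), let $\lambda=(d+2)^{1/\epsilon}$. Take $\rho$ to be a constant so large that the subproblems have size at most $q/\lambda$ whenever $q$ exceeds a constant. Since $\lambda>d+2$, the total overhead of the recursion is $O(q)$. There are $O(q^\epsilon)$ leaves, each solved directly in $O(\log p)$ time.

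For (c), perform one step with $\rho=\sqrt q$ and a random sample as the net. Restart if some $x$ violates more than $q/\rho$ constraints. The expected number of attempts is at most two. The subproblems have size $O(\sqrt q\log q)$, and we solve them by (a) with $\epsilon=1/2$. ∎

### 2.3 Sequence of Ratio Queries.

Neither (a) nor (b) gives $O(q+\log p)$ when $q$ is close to $\log p$. A precomputed net would help, but the query might delete all of it. We therefore precompute groups of constraints, and choose surviving representatives at query time.

Represent a constraint $u\cdot x+v\ge0$ by the point $(u,v)\in R^{d+1}$, scaling repeated constraints so that the points are distinct. A *grouped list* is a subset of $C$ divided into groups, each enclosed in a relatively open simplex of $R^{d+1}$. A point $x$ *splits* a group if the hyperplane $\{(u,v):u\cdot x+v=0\}$ crosses its simplex. If $x$ does not split a group, it violates all of its members or none.

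A grouped list has *width* $w$ if it has at most $w$ groups and the groups split by any one point have at most $w$ members in total. By (F2), a list of $q$ constraints can be given width

$$O\big(g+q/g^{1/(d+1)}\big) \tag{2}$$

in $O(q\log g)$ time, for $g\le q^{1-\theta}$. Every list also has width $q$, with single points as groups and simplices.

**Lemma 2.7** *Let $D\subseteq C$ with $|D|=k$, and let $X$ be a polytope. Suppose that for each $x\in X$ we can look up a grouped list $V(x)$ of width $w$ containing all constraints of $C$ violated by $x$. Then $\mathrm{opt}(X\cap(C-D))$ can be found with $O(1)$ look-ups, $O(1)$ computations of $\mathrm{opt}(X\cap F)$ with $|F|=O(w)$, and $O(k+w)$ further time.*

**Proof.** Mark the members of $D$, and unmark them at the end. Start with $F$ empty and repeat the following round.

1. Compute $x=\mathrm{opt}(X\cap F)$. If $x=\bot$, return it.
2. Look up $V(x)$. From each of its groups, add to $F$ the first undeleted member, if there is one. This member is the *representative* of the group.
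3. For every list looked up so far, add to $F$ all undeleted members of the groups split by $x$.
4. If $x$ satisfies $F$, return it.

Let $y=\mathrm{opt}(X\cap(C-D))$. Since $F\subseteq C-D$, we always have $x\succeq y$. Suppose $x$ violates some $h\in C-D$. If the group of $h$ in $V(x)$ is split, step 3 adds $h$. Otherwise $x$ violates the representative of that group. In either case the round does not return. So a returned point is feasible and equals $y$.

Fix a basis $\beta\subseteq C-D$ for $y$. In a round that does not return, $x$ is infeasible, so $x\succ y$ and $x$ violates some $h\in\beta$. After the first round in which a given $h$ is violated, a list containing $h$ has been looked up, and the representative of the group of $h$ is in $F$. In the second such round, $x$ satisfies this representative and violates $h$. So $x$ splits the group, and $h$ enters $F$. Thus each member of $\beta$ is violated at most twice, and there are at most $2d+3$ rounds.

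Step 2 skips at most $k$ deleted members per list. Apart from step 1 and the look-ups, everything else takes $O(w)$ time per round. ∎

**Theorem 2.8** *Let $C$ be any set of $N$ linear constraints in $R^d$. There is a deterministic data structure that answers a ratio query with any $k$ deleted constraints in $O(k+\log N)$ worst-case time. For $d\le3$, it has size $O(N)$ and is built in $O(N\log N)$ time. For any fixed $d$, it is built in $N^{O(1)}$ time. A query that also adds an arbitrary set $E$ of constraints can be answered in $O(k+|E|+\log N)$ expected time.*

**Proof.** Let $\delta=1/(d+2)$, and let $\ell$ be the least power of two that is at least $(\log N)^{1+\delta}$. We may assume $\ell\le N$, since otherwise $N$ is bounded. The *scales* are $s=\ell,2\ell,4\ell,\ldots$, up to the first one that is at least $N$.

*Preprocessing for $d=3$.* For each scale, compute the polytope $A_s$ of Lemma 2.2, prepare it by Lemma 2.5, and build its point location structure. These structures have total size
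$$\sum_sO((N/s)\log N)=O((N/\ell)\log N)=O(N).$$
Also build (F4) for $C$.

For $x\in A_s$, let $V(x)$ consist of the constraints violated by some vertex of the simplex found by locating $x$. It contains all constraints violated by $x$, has size $O(s)$, and can be reported in $O(s+\log N)$ time.

At the single scale $\ell$, we store these lists explicitly. A list of $q=O(\ell)$ constraints is grouped with $g=q^{1-\delta}$. Since $g^{1/(d+1)}=q^\delta$, its width by (2) is
$$w=O(\ell^{1-\delta})=O\big((\log N)^{1-\delta^2}\big). \tag{3}$$
There are $O(N/\ell)$ lists, so they take $O(N)$ space. The whole preprocessing takes $O(N\log N)$ time.

*Preprocessing for $d>3$.* Let $A_s$ be the convex hull of the points of $B$ of depth at most $s$. Its vertices are vertices of the arrangement of $C$ and the facets of $B$, so it can be computed in polynomial time. By Carathéodory's theorem, its points have depth at most $(d+1)s$. Build its search tree.

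Preprocess the arrangement for point location, and store with each face the constraints violated there. These are the lists $V(x)$. Group those of size at most $(d+1)\ell$ as above, so that (3) holds for them.

*Query.* Let $D$ be the deleted set, and let $s$ be the least scale with $s\ge k$. Every point of $B\cap(C-D)$ has depth at most $k$, and so lies in $A_s$. We apply Lemma 2.7 with $X=A_s$.

If $k\le\ell$, then $s=\ell$. A look-up returns a pointer to a stored list in $O(\log N)$ time. By (3) and Lemma 2.6(a) with $\epsilon=\delta^2$, each optimization takes $O((\log N)^{1-\delta^4}+\log N)$ time. The total is $O(k+\log N)$.

If $k>\ell$, then $s<2k$ and $\log N\le k^{1/(1+\delta)}$. Use the lists with singleton groups, so that $w=O(k)$ and a look-up takes $O(k)$ time. By Lemma 2.6(b) with $\epsilon=\delta/(1+\delta)$, each optimization takes $O(k+k^\epsilon\log N)=O(k)$ time.

If a set $E$ is added, take $X=A_s\cap E$ and compute $\mathrm{opt}(A_s\cap(E\cup F))$ by Lemma 2.6(c). In both cases $|F|=O(k+\log N)$, which gives the last assertion. ∎

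When there are few queries, we postpone building this structure, in the manner of [8], [21].

**Theorem 2.9** *For $d\le3$, Problem 1 can be solved deterministically in*
$$O\big(K+(M+N)\log\min\{M,N\}\big)$$
*time with a data structure of size $O(N)$. Each query is answered before the next is read, and $M$ need not be known in advance.*

**Proof.** Let $2\le\mu\le N^{1/5}$. Group the whole set $C$ with $g=\mu^4$, in $O(N\log\mu)$ time. By (2), the width is $O(\mu^4+N/\mu)=O(N/\mu)$. Apply Lemma 2.7 with $X=B$ and $V(x)=C$, and use Lemma 2.6(b) with $P=B$. A query with $k$ deletions then takes $O(k+N/\mu)$ time. So a *phase* of $\mu$ queries costs $O(N\log\mu)$, plus a constant per deletion.

Run phases with $\mu=2,4,16,256,\ldots$, squaring each time, as long as $\mu\le N^{1/5}$. A phase with $\mu>2$ begins only if $M>\sqrt\mu$. Since the values $\log\mu$ double, all phases together cost $O(K+N\log\min\{M,N\})$.

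If queries remain, build the structure of Theorem 2.8 and answer them in $O(K+(M+N)\log N)$ time. This happens only if $N<32$ or $M>N^{1/10}$, and then $\log N=O(\log\min\{M,N\})$. ∎

## 3 Lower Bound Theorem for Ratio Queries.

In this section, we show that Theorem 2.9 is optimal. We use the theorem of Ben-Or [4]: an algebraic computation tree deciding membership in a subset of $R^j$ with $c$ connected components has height $\Omega(\log c)-O(j)$.

**Theorem 3.1** *For $d\ge2$, Problem 1 requires $\Omega(K+(M+N)\log\min\{M,N\})$ time in the algebraic computation tree model, for any prescribed sizes $|C_i|<N$ of which at least half are at most $N/2$. The bound $\Omega(K)$ holds for all sizes $|C_i|<N$, and the bound $\Omega((M+N)\log\min\{M,N\})$ holds already with no deletions. These bounds hold even off-line, with $C$ feasible and all ratios linear.*

**Proof.** For the term $K$, take the constraints $x\le1,\ldots,x\le N$ and the objective $x$. Let $C_i$ list the first $|C_i|$ constraints. Replacing any one index in the list by $N$ changes the answer, so every index must be read.

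Next suppose there are no deletions, and let $\mu=\lfloor\min\{M,N\}/2\rfloor$. If $\mu$ is bounded, the claim is the trivial bound $\Omega(M+N)$, so let $\mu$ be large. Use $\mu$ constraints to define the polygon with vertices $p_j=(j,j^2)$, $1\le j\le\mu$. Put $f_u(x,y)=2ux-y$, so that
$$f_u(p_j)=u^2-(u-j)^2 .$$

If $M\ge N$, make the other constraints redundant and ask the queries $f_{u_1},\ldots,f_{u_M}$. The $i$-th answer is $u_i^2$ exactly when $u_i\in\{1,\ldots,\mu\}$. With $O(M)$ further operations, we therefore decide membership in a set with $\mu^M$ components.

If $M<N$, add the $N-\mu$ constraints $f_{u_i}(x,y)\le u_i^2-1/16$. The point $(2,5)$ remains feasible. Ask the queries $f_1,\ldots,f_\mu$, repeated to make up $M$ queries. On the polygon, $f_j$ has the unique maximizer $p_j$. So its answer is $j^2$ exactly when $p_j$ satisfies all added constraints, that is, when $|u_i-j|\ge1/4$ for all $i$. The set of vectors $(u_i)$ for which this holds for every $j$ has $(\mu+1)^{N-\mu}$ components.

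In both cases Ben-Or's theorem gives $\Omega((M+N)\log\mu)$.

Finally, let the sizes be prescribed as in the statement. Make $\lfloor N/2\rfloor$ constraints redundant, and let the queries with $|C_i|\le N/2$ delete only these. The construction above then applies to those queries and the remaining constraints, and loses only a constant factor. The larger of the two lower bounds is at least half their sum. ∎

## 4 Speeding up the FP Algorithm for the 2-D and 3-D SOLF Problem.

In this section, we return to the SOLF problem. The key step of an FP iteration computes an upper bound for each of the $m$ ratios. In [13] it is formulated as an OLRQ instance with $M=m$, $N=m+n$ and $|C_i|\le1$. The constraints are the $n$ fixed constraints of $S$ and a set $Z$ of $m$ constraints that changes between iterations. Only members of $Z$ are deleted.

**Theorem 4.1** *Let $d\le3$, let $S$ be defined by $n$ constraints, and let $Z$ be a set of $m$ further constraints. Any $m$ ratio queries, each deleting $O(1)$ members of $Z$ and no constraint of $S$, can be answered in $O((m+n)\log m)$ time. After $O(n\log n)$ preprocessing of $S$ alone, they can also be answered in $O(m\log(m+n)\log\log(m+n))$ time.*

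**Proof.** The first bound is Theorem 2.9. For the second, let $P$ be the polytope defined by $S$ in the normal form, and prepare it once by Lemma 2.5.

Given $Z$, compute the polytope $A=A_s$ of Lemma 2.2 for a constant $s$ that bounds the number of deletions. Prepare $A$, and build (F5) for $A$ and (F4) for $Z$. This takes $O(m\log m)$ time. For each query, apply Lemma 2.7 to the constraints $Z$ with $X=P\cap A$ and $w=O(1)$. A look-up takes $O(\log m)$ time.

To compute $\mathrm{opt}(P\cap A\cap F)$, absorb the $O(1)$ constraints of $F$ into the window. Apply Lemma 2.5 to $P$, and then to $A$ within each resulting problem. This leaves pairs of polytopes with search trees, which we handle by Lemma 2.3. The total time per query is $O(\log n\log\log m+\log m\log\log n)$. ∎

Chen *et al.* [13] carry out the rest of a 2-D iteration in $O(m)$ time. Both bounds of Theorem 4.1 therefore apply to a whole 2-D iteration, in place of their $O((m+n)\log(m+n))$. The second bound depends only polylogarithmically on $n$. In 3-D, the two bounds replace the $O(m(m+n))$ time needed to solve the $m$ linear programs of the key step separately.

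## References

[1] P. Afshani and T. M. Chan, *Optimal Halfspace Range Reporting in Three Dimensions*, in Proc. 20th ACM-SIAM Symposium on Discrete Algorithms, 2009.

[2] P. K. Agarwal and J. Matoušek, *Dynamic Half-Space Range Reporting and Its Applications*, Algorithmica, 13:325-345, 1995.

[3] L. Barba and S. Langerman, *Optimal Detection of Intersections between Convex Polyhedra*, in Proc. 26th ACM-SIAM Symposium on Discrete Algorithms, 2015.

[4] M. Ben-Or, *Lower Bounds for Algebraic Computation Trees*, in Proc. 15th ACM Symposium on Theory of Computing, 1983.

[5] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, *Near Optimal Distributed Learning of Halfspaces for Two Parties*, in Proc. 34th Conference on Learning Theory, 2021.

[6] G. S. Brodal and R. Jacob, *Dynamic Planar Convex Hull*, in Proc. 43rd IEEE Symposium on Foundations of Computer Science, 2002.

[7] T. M. Chan, *Fixed-Dimensional Linear Programming Queries Made Easy*, in Proc. 12th ACM Symposium on Computational Geometry, 1996.

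[8] T. M. Chan, *Output-Sensitive Results on Convex Hulls, Extreme Points, and Related Problems*, Discrete & Computational Geometry, 16:369-387, 1996.

[9] T. M. Chan, *Dynamic Geometric Data Structures via Shallow Cuttings*, Discrete & Computational Geometry, 64:1235-1252, 2020.

[10] T. M. Chan and K. Tsakalidis, *Optimal Deterministic Algorithms for 2-d and 3-d Shallow Cuttings*, Discrete & Computational Geometry, 56:866-881, 2016.

[11] B. Chazelle, *Cutting Hyperplanes for Divide-and-Conquer*, Discrete & Computational Geometry, 9:145-158, 1993.

[12] B. Chazelle and J. Matoušek, *On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension*, Journal of Algorithms, 21:579-597, 1996.

[13] D. Z. Chen, O. Daescu, Y. Dai, N. Katoh, X. Wu, and J. Xu, *Optimizing the Sum of Linear Fractional Functions and Applications*, in Proc. 11th ACM-SIAM Symposium on Discrete Algorithms, 2000. Extended version in Journal of Combinatorial Optimization, 9:69-90, 2005.

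[14] K. L. Clarkson, *Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small*, Journal of the ACM, 42:488-499, 1995.

[15] D. P. Dobkin and D. G. Kirkpatrick, *Determining the Separation of Preprocessed Polyhedra: A Unified Approach*, in Proc. 17th ICALP, 1990.

[16] D. Eppstein, *Dynamic Three-Dimensional Linear Programming*, ORSA Journal on Computing, 4:360-368, 1992.

[17] J. E. Falk and S. W. Palocsay, *Optimizing the Sum of Linear Fractional Functions*, in Recent Advances in Global Optimization, C. A. Floudas and P. M. Pardalos (eds.), pp. 221-258, 1992.

[18] L. J. Guibas, J. Stolfi, and K. L. Clarkson, *Solving Related Two- and Three-Dimensional Linear Programming Problems in Logarithmic Time*, Theoretical Computer Science, 49:81-84, 1987.

[19] D. Haussler and E. Welzl, *ε-Nets and Simplex Range Queries*, Discrete & Computational Geometry, 2:127-151, 1987.

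[20] J. Hershberger and S. Suri, *Off-Line Maintenance of Planar Configurations*, Journal of Algorithms, 21:453-475, 1996.

[21] R. M. Karp, R. Motwani, and P. Raghavan, *Deferred Data Structuring*, SIAM Journal on Computing, 17:883-902, 1988.

[22] D. G. Kirkpatrick, *Optimal Search in Planar Subdivisions*, SIAM Journal on Computing, 12:28-35, 1983.

[23] J. Matoušek, *Efficient Partition Trees*, Discrete & Computational Geometry, 8:315-334, 1992.

[24] E. A. Ramos, *Linear Programming Queries Revisited*, in Proc. 16th ACM Symposium on Computational Geometry, 2000.
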